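# A Short Proof of Constructive Universal Approximation for Sparse Multi-Layer Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the constructive universal approximation theorem of Chi (2025) for o1Neuro, a greedily trained network of two-sparse indicator neurons. The original proof shows that the residuals form a Cauchy sequence and then identifies their limit by contradiction. We instead bound the final error by inspecting a single training step. Our proof also strengthens the theorem in two ways. (1) Finite width: it yields an explicit error bound, valid for every tie-breaking rule and every distribution of $\boldsymbol X\in[0,1]^p$, with or without a density. (2) Optimal depth: interactions of order $k$ are learned with $L$ layers as soon as $2^L\ge k$, and this requirement cannot be weakened.

## 1 Introduction

Classical universal approximation theorems assert that a good network exists (Cybenko, 1989; Hornik et al., 1989). A constructive theorem asserts that a specified training rule finds one. The main approximation result of Chi (2025, Theorem 1) is of the second kind. It concerns o1Neuro, a multi-layer network whose output neurons are fitted one at a time by boosting (Friedman, 2001). Suppose that $\boldsymbol X$ has a bounded density and that $\mathbb E(Y\mid\boldsymbol X)$ is a sum of square-integrable functions of $k$ coordinates each. The theorem says that, with $L\ge2+\lceil\log_2k\rceil$ layers, the population predictor converges to $\mathbb E(Y\mid\boldsymbol X)$ as the number $M$ of output neurons grows.

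Most of that proof is spent on the limit of the residuals. It estimates cross terms between pairs of residuals and uses two lemmas of Temlyakov (2000) to show that a limit exists. A separate argument by contradiction then shows that the limit is zero. We know of no other proof of the theorem.

This paper removes all of those steps. Let $u_h$ be the function fitted at step $h$. The squared norms $\|u_h\|^2$ have a bounded sum, so some $h\le M$ has $h\|u_h\|^2=O(1/\log M)$. At that one step, the greedy rule shows that the predictor is almost as good as any fixed linear combination of neurons. Later steps cannot increase the error. It remains only to check that such combinations approximate the target.

We obtain the full theorem, with every learning rate and weakness parameter that it allows, under weaker assumptions. In particular, for every distribution on $[0,1]^p$:

- One hidden layer suffices for additive models with two-way interactions. Chi (2025) raised this possibility and proved the result with three layers.
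- For $p\ge2$, depth $\lceil\log_2p\rceil$ suffices for every square-integrable regression function.

Section 1.1 reviews related arguments, Section 2 recalls the model, and Section 3 states the results. Complete proofs are in the Supplementary Material. The sure convergence result of Chi (2025, Theorem 2) is a separate statement about a randomized search, and we neither use nor reprove it.

### 1.1 Related Work

The ingredients of our proof are familiar. Our contribution is to arrange them into one finite inequality, which needs no Cauchy criterion, weak limit, subsequence, or recursive estimate. No result on greedy algorithms and no lemma of Chi (2025) is assumed.

#### 1.1.1 Universal Approximation in Neural Networks

Applying the Stone–Weierstrass theorem to exponential or trigonometric ridge functions is a classical device (Diaconis and Shahshahani, 1984; Hornik et al., 1989). From Chi (2025) we take two observations: a two-sparse neuron can multiply two indicators, and a wide enough network leaves room for a fresh subnetwork at every step. That paper spends two layers building intervals and then multiplies them into rectangles. We let each first-layer neuron handle two coordinates, which saves two layers.

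#### 1.1.2 Convergence of Greedy Algorithms

The Cauchy-sequence argument is due to Jones (1987). It was extended by Temlyakov (2000) and also underlies the theorem of Borodin and Kopecká (2023) on remote projections. Bounding a residual through the accumulated step lengths goes back to DeVore and Temlyakov (1996). Combined with recursive estimates, this gives polynomial rates for targets in the convex hull of a symmetric dictionary; see Spivak and Temlyakov (2026). Targets that are only close to such a hull are treated by Temlyakov (2025).

Two earlier arguments are closest to ours. Cancès et al. (2011) study a greedy tensor algorithm with exact minimization. They combine weak convergence with a subsequence along which $h\|u_h\|^2\to0$, and our choice of step is a finite form of theirs. Zhang and Yu (2005) use convexity to compare a boosting iterate with an arbitrary finite combination of base learners, chiefly for step lengths restricted in advance; see also Chapelle et al. (2026). We apply this comparison only at the chosen step, so we need neither weak convergence nor a restriction on step lengths.

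### 1.2 Notation

The response $Y$ is integrable, and $\boldsymbol X$ takes values in $[0,1]^p$ with law $\mu$. Write $m(x)=\mathbb E(Y\mid\boldsymbol X=x)$. The inner product and norm of $L_2(\mu)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. For a vector $w$, $\|w\|_2$ is its Euclidean norm and $\|w\|_0$ is its number of nonzero entries. For $S\subset\{1,\dots,p\}$, let $x_S=(x_j)_{j\in S}$. Empty sums and ratios with zero denominator are zero.

## 2 The o1Neuro Model

The definitions in this section are those of Chi (2025).

### 2.1 Population Network

The network has $L\ge1$ layers of widths $p_1,\dots,p_L$. Put $p_0=p$ and $M=p_L$. Starting from $f_0(x)=x$, layer $l$ computes $f_l=(f_{l,1},\dots,f_{l,p_l})^\top$, where

$$
f_{l,h}(x)=\mathbf 1\{w_{l,h}^\top f_{l-1}(x)>c_{l,h}\},\qquad \|w_{l,h}\|_2=1,\quad\|w_{l,h}\|_0\le2,\quad c_{l,h}\in\mathbb R. \tag{1}
$$

The *subnetwork* of an output neuron $f_{L,h}$ consists of that neuron and all neurons reached from it by descending along nonzero weights. Let $\widetilde{\mathcal G}$ be the class of functions on $[0,1]^p$ that an output neuron can compute under (1).

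### 2.2 Population-Level Optimization

Fix a learning rate $\gamma\in(0,1]$ and set $\widetilde R_0=Y$. For $h=1,\dots,M$, $g\in\widetilde{\mathcal G}$ and $z\in\{0,1\}$, define

$$
\widetilde a_{zh}(g)=\frac{\mathbb E[\widetilde R_{h-1}\mathbf 1\{g(\boldsymbol X)=z\}]}{\mathbb P(g(\boldsymbol X)=z)},
\qquad
\widetilde W_h(g)=\sum_{z=0}^1\frac{\big|\mathbb E[\widetilde R_{h-1}\mathbf 1\{g(\boldsymbol X)=z\}]\big|^2}{\mathbb P(g(\boldsymbol X)=z)}.
$$

The residuals and the predictor are

$$
\begin{aligned}
\widetilde R_h&=\widetilde R_{h-1}-\gamma\sum_{z=0}^1\widetilde a_{zh}(f_{L,h})\,\mathbf 1\{f_{L,h}(\boldsymbol X)=z\},\\
\widetilde m(x)&=\gamma\sum_{h=1}^M\sum_{z=0}^1\widetilde a_{zh}(f_{L,h})\,\mathbf 1\{f_{L,h}(x)=z\}.
\end{aligned}\tag{2}
$$

A network is *population optimal* if each $f_{L,h}$ in turn maximizes $\widetilde W_h$ while the subnetworks of $f_{L,1},\dots,f_{L,h-1}$ are held fixed. We allow ties to be broken in any way.

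## 3 Constructive Universal Approximation

The following is Condition 1 of Chi (2025) with the bounded density assumption removed.

**Condition 1.** For some integer $R_0>0$, we have $m(\boldsymbol X)=\sum_{j=1}^{R_0}\psi_j(\boldsymbol X_{S_j})$ almost surely. Here each $S_j$ has at most $k$ elements, and each $\psi_j$ is Borel measurable with $\mathbb E[\psi_j(\boldsymbol X_{S_j})^2]<\infty$.

**Theorem 1.** *Fix $t,\gamma\in(0,1]$, and consider networks with $p_l\ge2^{L-l}M$ for $1\le l<L$.*

*(i) Every population optimal network satisfies*

$$
\widetilde W_h(f_{L,h})\ge t\sup_{g\in\widetilde{\mathcal G}}\widetilde W_h(g),\qquad h=1,\dots,M. \tag{3}
$$

*(ii) Suppose that $\|m\|<\infty$ and that a network satisfies (3). Then, for every finite sum $\phi=\sum_j\beta_jg_j$ with $g_j\in\widetilde{\mathcal G}$ and $B=\sum_j|\beta_j|$,*

$$
\|m-\widetilde m\|^2\le\|m-\phi\|^2+\frac{2\|m\|\,(B+\|m\|)}{\sqrt{t\gamma\log(M+1)}}. \tag{4}
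$$

*(iii) If Condition 1 holds and $2^L\ge k$, then, uniformly over all networks satisfying (3),*

$$
\lim_{M\to\infty}\mathbb E\big[\{\widetilde m(\boldsymbol X)-\mathbb E(Y\mid\boldsymbol X)\}^2\big]=0 .
$$

Parts (i) and (iii) contain Theorem 1 of Chi (2025), because $L\ge2+\lceil\log_2k\rceil$ implies $2^L\ge k$. By the uniformity in (iii), networks of different widths need not share their first output neurons. The conclusion also holds both for each outcome of random tie-breaking and on average over it.

Example 1 shows that the depth requirement is exact, even when $\boldsymbol X$ has a bounded density.

**Example 1.** *Let $2^L<k\le p$, let $\boldsymbol X$ be uniform on $[0,1]^p$, and let $Y=\prod_{j=1}^k(X_j-\frac12)$. Then Condition 1 holds, but every network of depth $L$ has $\widetilde m=0$ and $\|m-\widetilde m\|^2=12^{-k}$, whatever its width.*

**Remark 1.** We chose (4) for its short proof and do not claim that its dependence on $M$ is sharp. The longer recursive arguments mentioned in Section 1.1.2 give better rates for suitable targets.

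---

# Supplementary Material

Section A proves Theorem 1 and Example 1. Section B proves the one lemma that is needed.

## A Proofs of Main Results

### A.1 Proof of Theorem 1

Let $\mathcal G_1$ consist of the functions $\mathbf 1\{w^\top x>c\}$ with $\|w\|_2=1$, $\|w\|_0\le2$ and $c\in\mathbb R$. Define recursively

$$
\mathcal G_{l+1}=\big\{\mathbf 1\{w_1g+w_2g'>c\}:\ g,g'\in\mathcal G_l,\ w_1^2+w_2^2=1,\ c\in\mathbb R\big\}.
$$

**Part (i).** Every neuron in layer $l$ computes a member of $\mathcal G_l$. Conversely, every member of $\mathcal G_L$ is computed by a binary tree with $2^{L-l}$ neurons in layer $l$. At step $h$, the fixed subnetworks occupy at most $(h-1)2^{L-l}$ neurons of layer $l$, which leaves at least $2^{L-l}$ free. The functions available to $f_{L,h}$ are therefore exactly those in $\mathcal G_L=\widetilde{\mathcal G}$. This gives (3) with $t=1$, and hence for every $t\in(0,1]$.

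**Part (ii).** Let $P_g$ be the orthogonal projection in $L_2(\mu)$ onto the span $V_g$ of the two orthogonal functions $g$ and $1-g$. Put

$$
r_h(x)=\mathbb E(\widetilde R_h\mid\boldsymbol X=x),\qquad u_h=P_{f_{L,h}}r_{h-1}.
$$

Conditioning on $\boldsymbol X$ shows that $\sum_z\widetilde a_{zh}(g)\mathbf 1\{g=z\}=P_gr_{h-1}$. The definitions in Section 2.2 thus become

$$
\widetilde W_h(g)=\|P_gr_{h-1}\|^2,\qquad r_h=m-\gamma\sum_{i\le h}u_i,\qquad r_M=m-\widetilde m.
$$

Since $\langle r_{h-1},u_h\rangle=\|u_h\|^2$, we have $\|r_{h-1}\|^2-\|r_h\|^2=\gamma(2-\gamma)\|u_h\|^2\ge\gamma\|u_h\|^2$. Hence $\|r_h\|$ is nonincreasing, and

$$
\gamma\sum_{i=1}^M\|u_i\|^2\le\|m\|^2. \tag{A.1}
$$

By (3), for every $g\in\widetilde{\mathcal G}$ and $v\in V_g$,

$$
|\langle r_{h-1},v\rangle|=|\langle P_gr_{h-1},v\rangle|\le t^{-1/2}\|u_h\|\,\|v\|. \tag{A.2}
$$

Now choose $h\in\{1,\dots,M\}$ to minimize $h\|u_h\|^2$. Then $\|u_i\|^2\ge h\|u_h\|^2/i$ for every $i\le M$. Since $\sum_{i\le M}1/i\ge\log(M+1)$, (A.1) gives

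$$
\sqrt h\,\|u_h\|\le\frac{\|m\|}{\sqrt{\gamma\log(M+1)}}. \tag{A.3}
$$

At this step,

$$
\begin{aligned}
\|r_M\|^2-\|m-\phi\|^2
&\le\|r_{h-1}\|^2-\|m-\phi\|^2\\
&\le2\Big\langle r_{h-1},\ \phi-\gamma\sum_{i<h}u_i\Big\rangle\\
&\le2t^{-1/2}\|u_h\|\Big(B+\gamma\sum_{i<h}\|u_i\|\Big)\\
&\le2t^{-1/2}\sqrt h\,\|u_h\|\,(B+\|m\|).
\end{aligned}
$$

The first inequality is monotonicity. The second is $\|a\|^2-\|b\|^2\le2\langle a,a-b\rangle$ with $a=r_{h-1}$ and $b=m-\phi$. The third applies (A.2) to each $g_j\in V_{g_j}$, which has norm at most one, and to each $u_i\in V_{f_{L,i}}$. The fourth uses $\gamma\sum_{i<h}\|u_i\|\le\sqrt{\gamma h}\,\|m\|\le\sqrt h\,\|m\|$, which follows from the Cauchy–Schwarz inequality and (A.1). Substituting (A.3) proves (4).

**Part (iii).** We use the following lemma, proved in Section B.1.

**Lemma 2.** *If Condition 1 holds and $2^L\ge k$, then $m$ lies in the $L_2(\mu)$-closure of the linear span of $\mathcal G_L$.*

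Given $\varepsilon>0$, choose $\phi$ in this span with $\|m-\phi\|^2<\varepsilon$. Neither $\phi$ nor $B$ depends on $M$ or on the network. For all large $M$, (4) therefore gives $\|m-\widetilde m\|^2<2\varepsilon$ for every network satisfying (3). ∎

### A.2 Proof of Example 1

Each $g\in\mathcal G_L$ depends on at most $2^L<k$ coordinates, so it ignores some $x_j$ with $j\le k$. Integrating over that coordinate first gives $\mathbb E[Y\mathbf 1\{g(\boldsymbol X)=z\}]=0$ for $z=0,1$. By induction on $h$, all coefficients in (2) vanish and $\widetilde R_h=Y$. Thus $\widetilde m=0$, and the error is $\mathbb E(Y^2)=12^{-k}$. ∎

## B Proof of the Technical Lemma

### B.1 Proof of Lemma 2

We use two textbook facts about a compact cube $Q$ (Folland, 1999, Theorems 4.45 and 7.8 and Proposition 7.9).

- **(a)** An algebra of continuous real functions on $Q$ that contains the constants and separates points is uniformly dense in $C(Q)$.
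- **(b)** For every Borel probability measure $\nu$ on $Q$, the space $C(Q)$ is dense in $L_2(\nu)$.

Let $\mathcal A_l$ be the closure of the span of $\mathcal G_l$ in the supremum norm on $[0,1]^p$. We show by induction on $l$ that

$$
e^{v^\top x}\in\mathcal A_l\qquad\text{whenever }v\in\mathbb R^p\text{ and }\|v\|_0\le2^l. \tag{B.1}
$$

For $l=1$, write $v=\rho w$ with $\|w\|_2=1$ and $\|w\|_0\le2$. On $[-2,2]$, the function $s\mapsto e^{\rho s}$ is a uniform limit of step functions $\sum_j\beta_j\mathbf 1\{s>c_j\}$, where a threshold below $-2$ supplies the constant term. Substituting $s=w^\top x$ proves this case.

For the induction step, any $g,g'\in\mathcal G_l$ satisfy

$$
gg'=\mathbf 1\{(g+g')/\sqrt2>1\}\in\mathcal G_{l+1}. \tag{B.2}
$$

All functions involved are bounded, so the product of two members of $\mathcal A_l$ lies in $\mathcal A_{l+1}$. If $\|v\|_0\le2^{l+1}$, split $v=v'+v''$ with $\|v'\|_0,\|v''\|_0\le2^l$ and multiply the two exponentials. This proves (B.1).

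Now let $S$ have at most $2^L$ elements. The exponentials with $v$ supported in $S$ span an algebra on $[0,1]^S$ that contains the constants and separates points. By (B.1) and (a), $\mathcal A_L$ contains every continuous function of $x_S$. Uniform convergence implies convergence in $L_2(\mu)$. Applying (b) to the law of $\boldsymbol X_{S_j}$ therefore places each $\psi_j(x_{S_j})$ in the $L_2(\mu)$-closure of the span of $\mathcal G_L$. The same holds for their sum $m$. ∎

**Remark 2.** The exponentials and fact (a) are needed only to reach the optimal depth. Suppose that $k\le2^{L-1}$, which covers the depth assumed by Chi (2025). Repeated use of (B.2), with $g'=g$ where necessary, puts $\prod_{j\in S}\mathbf 1\{x_j>c_j\}$ in $\mathcal G_L$ for every $S$ with at most $k$ elements. The span of these products contains the indicators of all boxes $\prod_{j\in S}(a_j,b_j]$. It therefore approximates every continuous function of $x_S$ uniformly, and (b) finishes the proof.
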